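# A Short Proof for Exclusivity Attacks on Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that fits a regression model jointly with its competitors may try to spoil the public model while privately keeping the correct one. Gafni and Tennenholtz proved that, with $d$ features and continuous communication, a firm that can send $d+2$ consecutive updates can do this on every input.

We give a short proof of their theorem, for the same attack. It uses a one-line least-squares formula and a triangular system with ones on the diagonal. The same formula yields a different attack that needs only two consecutive updates, for every $d$.

## 1 The Work in Context

### 1.1 Exclusivity in Shared Regression

Several firms send data to a ledger, which keeps the data private and publishes the least-squares fit after every update. In an *exclusivity attack*, one firm makes the published fit wrong but can still compute the right one. A firm with $\ell$ Sybil identities can send $\ell$ updates in a row and watch the fit move after each.

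Gafni and Tennenholtz [3] introduced this model. Their main result on regression [3, Theorem 3] is that $\ell=d+2$ suffices for an attack that succeeds on every input. Their *triangulation attack* spends $d+1$ updates on learning the hidden state of the ledger, and one more on making sure that the published fit is wrong.

### 1.2 Probing the Ledger

The mechanism is already visible for averages, as in this variant of [3, Example 1].

**Example 1.** The ledger publishes an average $a$ of hidden numbers. A firm submits $a+1$. If the ledger now holds $N$ numbers, the average moves by $v=1/N$. The firm learns $N$, and hence also the sum.

The equation $Nv=1$ is written in terms of the ledger *after* the update. Our proof keeps this point of view. In regression, the count $N$ becomes a Gram matrix, and we solve for that matrix as it stands after the *last* probe.

### 1.3 Our Results

- We reprove [3, Theorem 3] with the same attack and the same number of updates (Theorem 1). The original proof needs a separate argument that the pivots of a linear system do not vanish. In our system every pivot equals $1$.

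- We show that two consecutive updates suffice in every dimension if the attack need not be a triangulation (Theorem 2). The attacker places all its false points at one feature vector and finds the true fit by extrapolating along a line.

| Attack | Consecutive updates | What the attacker recovers |
|---|---|---|
| Triangulation ([3]; Theorem 1) | $d+2$ | The sufficient statistics, hence the true fit |
| Extrapolation (Theorem 2) | $2$ | The true fit |

*Table 1. Attacks that mislead on every input under continuous communication.*

The proofs use no result of [3]. Appendix A discusses earlier work and the origin of our tools.

## 2 Model and Vulnerability Notions

We recall the continuous communication protocol of [3]. There are $n\ge 2$ agents and a ledger that runs an algorithm $\rho$. A *nature-input* $\mathcal I$ is a finite, nonempty sequence of pairs $\langle i,U\rangle$. The pairs are processed in order, and we call the processing of one pair a *phase*.

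In a phase, agent $i$ privately receives $U$ as a *factual update*. The agents are then polled repeatedly until none wishes to act. A polled agent may send a *ledger update*, unless the last $\ell$ updates of either kind were all ledger updates of its own. After each ledger update, the ledger broadcasts the output of $\rho$ on all ledger updates so far.

The *observed history* $O_j$ lists agent $j$'s factual updates, its ledger updates and the broadcast outputs, in order. A *strategy* $s_j$ maps $O_j$ to a ledger update or to silence. The strategy $truth_j$ forwards each factual update of $j$ to the ledger and is otherwise silent. All agents other than $j$ are truthful, and $R_{\mathcal I,s_j}$ denotes the resulting run.

The *true output* $\beta^*$ of a phase is the value of $\rho$ on all factual updates up to and including that phase. It is what the ledger would broadcast in that phase under $truth_j$.

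**Definition 1** ([3]). An algorithm is *$\ell$-NCC-vulnerable\** if some agent $j$ has a strategy $s_j$ such that:

- **(i\*)** For every $\mathcal I$, the last outputs of $R_{\mathcal I,s_j}$ and $R_{\mathcal I,truth_j}$ differ.
- **(ii)** The history $O_j(R_{\mathcal I,s_j})$ determines $O_j(R_{\mathcal I,truth_j})$. That is, nature-inputs that $j$ can distinguish under $truth_j$ remain distinguishable under $s_j$.

Agent $j$ can tell when a phase opens: it either receives a factual update or hears an output that does not answer an update of its own. Each strategy below waits for such an opening, sends at most $\ell$ updates, and then waits for the next opening. It is therefore a function of $O_j$ and is never blocked by the limit $\ell$.

**Lemma 1.** *Such a strategy satisfies (i\*) and (ii) if, at the end of every phase, $\beta^*$ can be computed from $O_j$ and differs from the last output.*

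*Proof.* Condition (i\*) follows by looking at the last phase. Under $truth_j$, a phase shows $j$ the output $\beta^*$, preceded by $U$ and its forwarded copy if the pair of that phase is $\langle j,U\rangle$. Under $s_j$, the agent sees each phase open, sees each such $U$, and computes each $\beta^*$. So it can write down its whole truthful history, which gives (ii). ∎

## 3 Linear Regression under Continuous Communication

**Definition 2.** In *$d$-LR*, an update is a finite multiset of points $(x,y)$, where $y\in\mathbb R$ and $x\in\mathbb R^{d+1}$ has first coordinate $1$. The *statistics* of a multiset of points are
$$M=\sum xx^T,\qquad b=\sum yx .$$
The algorithm outputs the solution $\beta$ of $M\beta=b$ if the Gram matrix $M$ is invertible, and $Null$ otherwise.

Statistics add up when updates are pooled. As in [3], we assume that the ledger starts with data of full rank: the first update comes from a truthful agent and has an invertible Gram matrix. From then on, the Gram matrices of the ledger and of the factual data are positive definite. Remark 2 removes this assumption from Theorem 1.

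If the current output is $\beta$, a *$c$-probe at $x$* is the update consisting of the single point $(x,\;x^T\beta+c)$. Its effect is given by the classical recursive least-squares formula.

**Lemma 2.** *Suppose that a $c$-probe at $x$ moves the output from $\beta$ to $\beta'$, and let $M'$ be the ledger's Gram matrix after the probe. Then*
$$M'(\beta'-\beta)=cx .$$

*Proof.* If $M$ is the Gram matrix before the probe, then $M'\beta'=M\beta+(x^T\beta+c)x=M'\beta+cx$. ∎

### 3.1 Triangulation Attacks and Vulnerability\*

> **Strategy Template 1: triangulation attack** $f_1,\dots,f_{\ell-1},h$ (from [3]).
>
> When a phase opens, let $\beta_0$ be the last output.
> 1. For $i=1,\dots,\ell-1$, send $f_i(\beta_{i-1})$ and call the resulting output $\beta_i$.
> 2. Send $h(O_j)$, which may be silence.

As in the proof of [3, Theorem 3], the function $h$ reads the observed history, while each $f_i$ reads only the last output.

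**Theorem 1** ([3, Theorem 3]). *$d$-LR is $(d+2)$-NCC-vulnerable\* using a triangulation attack $f_1,\dots,f_{d+1},h$.*

*Proof.* Fix a basis $x_1,\dots,x_{d+1}$ of $\mathbb R^{d+1}$ whose vectors have first coordinate $1$, for instance $e_1,\,e_1+e_2,\dots,e_1+e_{d+1}$. Let $f_i$ be the $1$-probe at $x_i$. We check the hypotheses of Lemma 1 in an arbitrary phase.

**Computing the true output.** Put $v_i=\beta_i-\beta_{i-1}$, and let $(M,b)$ be the ledger's statistics after all $d+1$ probes. Just after the $i$-th probe, the Gram matrix was $M-\sum_{t>i}x_tx_t^T$. Lemma 2 therefore gives
$$Mv_i\;=\;x_i+\sum_{t>i}(x_t^Tv_i)\,x_t\qquad(1\le i\le d+1).\tag{1}$$

The right-hand sides form a basis, because their coordinates in the basis $(x_t)$ form a triangular matrix with ones on the diagonal. Hence the $v_i$ form a basis too. The attacker knows the $v_i$ and the right-hand sides, so it knows $M$ on a basis. Thus it knows $M$, and also $b=M\beta_{d+1}$.

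From $(M,b)$ it subtracts the statistics of all its own ledger updates and adds those of all its own factual updates. The other agents are truthful, so the result is the statistics of the factual data. These determine $\beta^*$.

**Misleading the others.** If $\beta_{d+1}\ne\beta^*$, let $h$ be silent. Otherwise, let $h$ be the $1$-probe at $x_1$, which changes the output by Lemma 2, since $x_1\neq 0$. In both cases the phase ends with an output different from $\beta^*$. ∎

**Remark 1.** The proof in [3] solves for the Gram matrix of the *other agents'* data. Its pivots are the residuals that the probes have after refitting. They are shown to be nonzero through an auxiliary claim, with its own proof, about adding a point off the fitted hyperplane. That claim is used again for $h$. Solving for the final Gram matrix replaces these pivots by the ones in (1), so the claim is no longer needed.

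**Remark 2.** Without the rank assumption, the first phase may open with no output, because its pair belongs to $j$, or with the output $Null$. In both cases the attacker already knows $\beta^*$. It picks a vector $\gamma\ne\beta^*$ and sends the single update $\{(x_i,x_i^T\gamma)\}_{i\le d+1}$. The output becomes $\gamma$ in the first case and is no longer $Null$ in the second, so it differs from $\beta^*$. The ledger now has full rank for good. The proof above then applies to every later phase, including those in which $\beta^*$ is $Null$.

### 3.2 Extrapolation Attacks with Two Identities

The attacker needs only $\beta^*$, and it can find $\beta^*$ without learning the Gram matrix. Let $e=(1,0,\dots,0)^T$.

> **Strategy Template 2: extrapolation attack.**
>
> When a phase opens:
> 1. If $j$ has just received a factual update, forward it truthfully.
> 2. Let $\beta$ be the last output, and let $y_1,\dots,y_m$ be the targets of all of $j$'s earlier probes. Compute their total residual $r=\sum_{t=1}^m(y_t-e^T\beta)$.
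> 3. Send the $c$-probe at $e$, where $c=1$ if $r\ge0$ and $c=-1$ otherwise.

**Theorem 2.** *For every $d$, $d$-LR is $2$-NCC-vulnerable\* using the extrapolation attack.*

*Proof.* Fix a phase. Let $A$ be the Gram matrix of the factual data so far, and put $u=A^{-1}e$. Since $A$ is positive definite, $e^Tu>0$.

After step 1, the ledger holds exactly the factual data and $m$ probes at $e$. Therefore
$$(A+m\,ee^T)\beta=A\beta^*+\sum_{t=1}^m y_te,$$
which rearranges to $A(\beta-\beta^*)=re$. The same computation applies after step 3, to the new output $\beta'$ and the total residual $r'=\sum_{t=1}^{m+1}(y_t-e^T\beta')$. Thus
$$\beta=\beta^*+ru,\qquad \beta'=\beta^*+r'u.\tag{2}$$

Substituting $\beta'-\beta=(r'-r)u$ and $M'=A+(m+1)ee^T$ into Lemma 2 gives
$$(r'-r)\bigl(1+(m+1)\,e^Tu\bigr)=c .$$
So $r'-r$ is nonzero and has the sign of $c$. By the choice of $c$, it follows that $r'\ne0$.

The attacker knows $\beta,\beta',r$ and $r'$, and (2) gives
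$$\beta^*=\frac{r'\beta-r\beta'}{r'-r},\qquad \beta'-\beta^*=r'u\neq0 .$$
Lemma 1 completes the proof. ∎

**Remark 3.** Theorem 4 of [3] states that there is no *triangulation* attack with $\ell\le d-2$. Theorem 2 does not conflict with that statement: the extrapolation attack forwards its own data and chooses its probe using its history, so it is not a triangulation attack. However, Table 1 in the arXiv version of [3] reports the bound without this restriction. Read as a statement about all strategies, that entry is false for every $d\ge4$.

## 4 Discussion

Both attacks rest on the fact that a probe reveals one vector equation in the ledger's Gram matrix. An attacker that withholds its own data uses $d+1$ such equations to recover the whole matrix. An attacker that forwards its data, and lies at only one feature vector, needs a single equation. For data of full rank, capping consecutive updates at any number above one therefore does not prevent exclusivity attacks, however many features the model has.

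### 4.1 Further Questions

**A single identity.** The extrapolation attack sends two updates only in phases where the attacker itself receives data. We do not know whether $d$-LR is $1$-NCC-vulnerable\* for general $d$.

**Rank and precision.** Theorem 2 uses the rank assumption of [3], and we do not claim it for data of deficient rank. Both theorems also use exact outputs, as the model prescribes. The effect of rounding or noise remains to be studied.

## A Related Work

### A.1 Non-cooperative Computation

The non-cooperative computation (NCC) framework, in which agents care first about correctness and second about exclusivity, is due to Shoham and Tennenholtz [7].

The closest work is [3]. The model, the statement of Theorem 1, the probes $f_i$, the final step $h$, and the plan of recovering statistics from differences of outputs all come from there. Lemma 1 plays the role of its lemma on inference functions. Our contributions are the analysis through (1) and the extrapolation attack. We know of no other proof of [3, Theorem 3], and of no earlier bound on $\ell$ for vulnerability\* that is independent of $d$.

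### A.2 Least Squares in Adversarial Settings

Lemma 2 is the standard recursive least-squares update, which goes back at least to Plackett [5] and is closely tied to the Sherman–Morrison formula [6]. Learning a matrix from its action on successive differences is the idea behind secant methods [2].

It is also well known that inserting a point at $x$ moves the fit along $A^{-1}x$, the fact underlying (2). Li, Lai and Cui [4] use it to design poisoning points for an attacker who sees the whole data set. Balle, Cherubin and Hayes [1] use the optimality equations of a published model to reconstruct one unknown training point when all the others are known. In the present setting, the attacker sees none of the other agents' points and must undo the effect of its own.
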